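# A Short Proof of Quadratic-Time Projection onto the Perfect Phylogeny Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate evolutionary tree can be scored by projecting measured mutation frequencies onto the frequencies that the tree allows under the perfect phylogeny model. Jia, Ray, Safavi and Bento proved that, for a tree with $q$ nodes, this Euclidean projection can be computed exactly in $O(q^2)$ arithmetic steps and $O(q)$ memory per sample. We give a self-contained proof of their theorem that takes less than a page. It uses a classical active-set loop and two lemmas. The first lemma expands a square. The second is a two-pass recursion on the tree, which solves the linear system of each round and shows at the same time that its solution is non-negative. The same lemmas give short proofs of the original dual formulation, and of the original path-following algorithm with our recursion as its subroutine.

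## 1 Introduction

In the perfect phylogeny model (PPM), every mutation arises once and is never lost. The history of a population is then a rooted tree $T=(r,\mathcal V,\mathcal E)$ with $q$ nodes. Each node stands for a mutant and for the mutation that first appears in it. The root $r$ carries a null mutation common to the whole population.

Suppose that the population is sampled $p$ times. Let $M_{i,s}$ be the proportion of mutant $i$ in sample $s$, and let $F_{i,s}$ be the proportion of genomes in that sample that carry mutation $i$. Let $U_{ij}=1$ if $i=j$ or $i$ is an ancestor of $j$, and let $U_{ij}=0$ otherwise. A mutation is carried by the mutants in its subtree, so

$$F=UM. \tag{1}$$

Given noisy measurements $\hat F\in\mathbb R^{q\times p}$, the cost of the tree is

$$\mathcal C(U)=\min_{M,F\in\mathbb R^{q\times p}}\|\hat F-F\|\quad\text{subject to}\quad F=UM,\ \ M\ge0,\ \ M^\top\mathbf 1=\mathbf 1, \tag{2}$$

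where $\|\cdot\|$ is the Frobenius norm.

The main result of Jia, Ray, Safavi and Bento [1, Theorems 3.10 and 3.11] is that (2) can be solved exactly in $O(q^2p)$ steps with $O(q)$ working memory. As in that paper, an exact arithmetic operation or comparison counts as one step, and a real number takes one unit of memory.

**Contributions:** (i) we prove this result from two short lemmas, for every tree and every real $\hat F$, with the same time and memory bounds; (ii) we deduce the dual formulation of [1, Theorem 3.1], including its uniqueness claims; (iii) we show that the same lemmas verify the algorithm of [1], once its subroutine for computing rates is replaced by ours. No proof below relies on a cited result.

## 2 Related work

Ref. [1] uses Moreau's decomposition to obtain a dual problem with a scalar parameter, and follows its minimizer as the parameter decreases. Seven lemmas establish the continuity, piecewise linearity and monotonicity of this path. Five more lemmas and two theorems compute its slopes by splitting, pruning and reducing subtrees.

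A second approach is dynamic programming. Refs. [2] (*fastBE*) and [3] (*fastppm*) develop it for the PPM, the first for the $1$-norm and the second for separable convex losses, including the squared loss. Problem (2) also becomes a quadratic-cost flow problem on a series-parallel network if every node is joined to a common sink, and Tamir [4] solves such problems in strongly polynomial time. A proof by dynamic programming handles a piecewise-defined function for each subtree. It must show that the recursion preserves this class of functions, bound the number of pieces, implement the operations on them, and recover the minimizer. Our proof involves neither a solution path nor such functions. We claim no gain in speed over these methods.

The ingredients of our proof are classical. The outer loop is a form of Chandrasekaran's method [5] for linear complementarity problems whose matrix has non-positive off-diagonal entries; see also [6, Section 8.1] and [7]. Michelot's projection onto the simplex [8] is a close relative. The inner recursion is Gaussian elimination on a tree [9], which also underlies the reduction lemma of [1]. The picture of mass moving between neighbors comes from the divisible sandpile of Levine and Peres [10].

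What we add is the way these pieces fit problem (2), which we have not seen elsewhere. Fixing $F_r=1$ at the outset removes the scalar parameter and keeps the total mass equal to $1$. Some node therefore always has positive mass. Eliminating towards that node produces only non-negative coefficients. One computation then gives solvability, monotonicity and running time together, so we need no duality theorem, maximum principle or theory of M-matrices.

## 3 Main results

This section gives the theorem, the two lemmas and the ideas that connect them. Appendix A contains the complete proofs.

**Theorem 3.1 (Exact projection).** *For every rooted tree with $q$ nodes and every $\hat F\in\mathbb R^{q\times p}$, problem (2) has a unique minimizer $(M^*,F^*)$. Algorithm 1, applied to each column, finds it in $O(q^2p)$ steps, using $O(q)$ memory beyond the input and output. On a column in which $M^*$ has $m$ zeros, the algorithm runs at most $m\le q-1$ rounds, each of $O(q)$ steps.*

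The squared objective is a sum over columns, and the constraints do not couple them, so from now on $p=1$. We write $\bar i$ for the parent of $i$, $\partial i$ for its set of children, and $j\sim i$ when $i$ and $j$ are adjacent.

Equation (1) says that $F_i=M_i+\sum_{j\in\partial i}F_j$ for all $i$. Hence $U$ is invertible, and

$$(U^{-1}x)_i=x_i-\sum_{j\in\partial i}x_j,\qquad (U^{-\top}x)_i=x_i-x_{\bar i}, \tag{3}$$

with the convention $x_{\bar r}=0$. It also gives $F_r=\mathbf 1^\top M$, so the last constraint in (2) is just $F_r=1$.

### 3.1 Useful observations

To each $\lambda\in\mathbb R^q$ we associate the candidate solution

$$F(\lambda)_r=1,\qquad F(\lambda)_i=\hat F_i+\lambda_i-\lambda_{\bar i}\quad(i\ne r),\qquad M(\lambda)=U^{-1}F(\lambda). \tag{4}$$

We call $M(\lambda)_i$ the *mass* of node $i$. Let $(Ld)_i=\sum_{j\sim i}(d_i-d_j)$ be the Laplacian of the tree. Directly from (3) and (4),

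$$\mathbf 1^\top M(\lambda)=1,\qquad M(\lambda+d)=M(\lambda)+Ld. \tag{5}$$

Thus raising $\lambda_i$ makes node $i$ draw the same amount of mass from each neighbor. The first lemma is the usual complementary slackness test. It says that we are done once no mass is negative and every node that has drawn mass is left with none.

**Lemma 3.2 (Certificate).** *If $\lambda\ge0$, $M(\lambda)\ge0$ and $\lambda^\top M(\lambda)=0$, then $(M(\lambda),F(\lambda))$ is the unique minimizer of (2).*

### 3.2 The algorithm

In each round, all nodes with non-positive mass simultaneously draw just enough to end at zero. The procedure *Sweep* of Section 3.3 computes the amounts.

> **Algorithm 1** Projection (input: $T$ and $\hat F$; output: $M^*$ and $F^*$)
>
> 1. Set $\lambda=0$.
> 2. While $M(\lambda)$ has a negative entry, do one *round*:
>    - set $S=\{i: M(\lambda)_i\le0\}$;
>    - replace $\lambda$ by $\lambda+\mathrm{Sweep}(T,S,-M(\lambda))$.
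> 3. Return $M(\lambda)$ and $F(\lambda)$.

A node that enters $S$ ends the round with mass zero, so it stays in $S$. Each further round adds a node to $S$, and $S$ never contains every node because the total mass is $1$. There are therefore fewer than $q$ rounds.

### 3.3 Computing the increments

The Laplacian does not depend on which node is the root. We may therefore hang the tree from a node outside $S$, so that every node of $S$ has a parent.

> **Algorithm 2** Sweep (input: a tree, a proper subset $S$ of its nodes, and $(b_i)_{i\in S}$; output: $d$)
>
> 1. Root the tree at any node outside $S$. Let $\pi(i)$ and $C(i)$ be the parent and the children of $i$ for this root.
> 2. For $i\notin S$, set $\alpha_i=\beta_i=d_i=0$.
> 3. For $i\in S$, children before parents, set
> $$\beta_i=\frac1{1+\sum_{j\in C(i)}(1-\beta_j)},\qquad \alpha_i=\beta_i\Big(b_i+\sum_{j\in C(i)}\alpha_j\Big).$$
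> 4. For $i\in S$, parents before children, set $d_i=\alpha_i+\beta_i\,d_{\pi(i)}$.

**Lemma 3.3 (Sweep).** *Let $S$ be a proper subset of the nodes of a tree with $q$ nodes, and let $b_i\ge0$ for $i\in S$. In $O(q)$ steps and memory, Algorithm 2 returns a vector $d\ge0$ with $d_i=0$ for $i\notin S$ and $(Ld)_i=b_i$ for $i\in S$.*

## 4 Recovering the dual problem and the original algorithm

Theorem 3.1 does not depend on this section. We include it to show that the two lemmas also give the results of [1] in the form in which they appear there.

Let $N=U^\top\hat F$, so that $N_i$ is the sum of $\hat F$ along the path from $r$ to $i$. The dual problem of [1], with its two nested minimizations written as one, is

$$\min_{t\in\mathbb R,\ Z\in\mathbb R^q}\ t+\frac12\sum_{i\in\mathcal V}(Z_i-Z_{\bar i})^2\quad\text{subject to}\quad Z_i\le t-N_i\ \text{ for all } i. \tag{6}$$

**Theorem 4.1 (Equivalent formulation).** *Problem (6) has a unique minimizer $(t^*,Z^*)$, and the minimizer of (2) is given by*

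$$F^*_i=Z^*_{\bar i}-Z^*_i,\qquad M^*_i=Z^*_{\bar i}-Z^*_i+\sum_{j\in\partial i}(Z^*_j-Z^*_i). \tag{7}$$

Algorithm 1 of [1] maintains $t$, $Z$, a set $\mathcal B$ of tight constraints, and a number $g$, written $\mathcal L'(t)$ there. It starts from $t=\max_iN_i$, $Z=0$, $\mathcal B=\arg\max_iN_i$ and $g=0$. It then repeats the following round.

1. Compute the *rates* $z$, which minimize $\sum_i(z_i-z_{\bar i})^2$ subject to $z=1$ on $\mathcal B$. Let $h$ be the minimum value.
2. Move to $(t-\tau,\ Z-\tau z,\ g-\tau h)$, for the least $\tau\ge0$ at which $g$ reaches $-1$ or a constraint of (6) outside $\mathcal B$ becomes tight.
3. If $g=-1$, apply the formulas (7) to $Z$ and stop. Otherwise add all newly tight constraints to $\mathcal B$.

When the two events in step 2 coincide, the pseudocode of [1] performs one more round, which does not change the output.

**Theorem 4.2 (Path following).** *One call to Sweep gives the rates. With the rates computed in this way, the procedure above returns the minimizer of (2) in $O(q^2)$ steps and $O(q)$ memory.*

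## 5 Worked examples

Let the root $1$ have children $2$ and $3$, let node $2$ have the child $4$, and let $\hat F=(1,\ 0.7,\ 0.7,\ 0.65)$. Algorithm 1 runs as follows.

| After round | $S$ | $\lambda$ | $M(\lambda)$ |
|---|---|---|---|
| 0 | | $(0,\ 0,\ 0,\ 0)$ | $(-0.4,\ 0.05,\ 0.7,\ 0.65)$ |
| 1 | $\{1\}$ | $(0.2,\ 0,\ 0,\ 0)$ | $(0,\ -0.15,\ 0.5,\ 0.65)$ |
| 2 | $\{1,2\}$ | $(0.25,\ 0.1,\ 0,\ 0)$ | $(0,\ 0,\ 0.45,\ 0.55)$ |

The last row satisfies Lemma 3.2, so $F^*=(1,\ 0.55,\ 0.45,\ 0.55)$.

Algorithm 1 can take quadratic time. Consider the path $1,\dots,q$ rooted at $1$, with $q\ge3$ and $\hat F_i=q-i+1$ for $i\ge2$. Then $M(0)=(2-q,1,\dots,1)$. Round $k$ has $S=\{1,\dots,k\}$ and leaves node $k+1$ with mass $k+2-q$, so there are $q-2$ rounds.

## 6 Conclusions and future work

Exact projection onto the PPM in quadratic time and linear memory follows from one optimality test and one recursion on the tree. The same two facts account for the dual problem and the path-following method of [1]. That paper asks whether linear time is possible, on average or in the worst case. We do not settle this question, and the second example shows that Algorithm 1 is not linear in the worst case.

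# Appendix

## A Proofs of the main results in Section 3

**Proof of Lemma 3.2.** The pair $(M,F)=(M(\lambda),F(\lambda))$ is feasible. Let $(M',F')$ be any feasible pair. By (3) and (4), the vectors $F-\hat F$ and $U^{-\top}\lambda$ agree except possibly at $r$, where $F'-F$ vanishes. Hence

$$(F-\hat F)^\top(F'-F)=\lambda^\top U^{-1}(F'-F)=\lambda^\top(M'-M)=\lambda^\top M'\ge0.$$

Expanding the square gives $\|F'-\hat F\|^2\ge\|F-\hat F\|^2+\|F'-F\|^2$. So $F$ is the only optimal frequency vector, and it determines $M=U^{-1}F$. ∎

**Proof of Lemma 3.3.** By induction from the leaves, every denominator in line 3 is at least $1$, every $\beta_i$ lies in $[0,1]$, and every $\alpha_i$ is non-negative. Line 4 then gives $d\ge0$.

Fix $i\in S$, so that $\beta_i>0$. Every $j\in C(i)$ satisfies $d_j=\alpha_j+\beta_jd_i$, whether or not $j\in S$. Therefore

$$
\begin{aligned}
(Ld)_i&=d_i-d_{\pi(i)}+\sum_{j\in C(i)}\big((1-\beta_j)d_i-\alpha_j\big)\\
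&=\frac{d_i}{\beta_i}-d_{\pi(i)}-\sum_{j\in C(i)}\alpha_j
=\frac{\alpha_i}{\beta_i}-\sum_{j\in C(i)}\alpha_j=b_i .
\end{aligned}
$$

One breadth-first search gives the new rooting and the orders for lines 3 and 4. The work and the storage are constant per node and per edge. ∎

**Proof of Theorem 3.1.** Let $S_k$ be the set formed in round $k$, and let $S_0=\emptyset$. The masses sum to $1$, so $S_k\neq\mathcal V$. Also $-M(\lambda)\ge0$ on $S_k$ at the start of the round. Lemma 3.3 thus applies, and by (5) the round ends with $M(\lambda)=0$ on $S_k$.

If there is a round $k+1$, then $S_{k+1}$ contains $S_k$. It also contains a node of negative mass, which lies outside $S_k$. Hence $k\le|S_k|\le q-1$ for every round $k$, and the loop stops.

Suppose it stops after $k$ rounds. Then $M(\lambda)\ge0$, and $M(\lambda)$ vanishes on $S_k$. The vector $\lambda$ is a sum of non-negative vectors that vanish outside $S_k$, so $\lambda\ge0$ and $\lambda^\top M(\lambda)=0$. By Lemma 3.2 the output is the unique minimizer. In particular, $k\le|S_k|\le m\le q-1$.

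Evaluating (4) by means of (3) takes $O(q)$ steps and memory, as does each call to Sweep. Only $\lambda$ is carried from one round to the next. Each column therefore takes $O(q^2)$ steps and $O(q)$ memory. ∎

## B Proofs of the results in Section 4

**Proof of Theorem 4.1.** Let $\lambda$ be the final vector of Algorithm 1, and set $Z^*=-U^\top F^*$ and $t^*=\hat F_r+\lambda_r-1$. Then (7) holds by (3). Summing (4) along the path from $r$ to $i$ gives

$$Z^*_i=t^*-N_i-\lambda_i,$$

so $(t^*,Z^*)$ is feasible for (6).

Let $(t,Z)$ be any feasible point and put $G=-U^{-\top}Z$, so that the objective is $t+\frac12\|G\|^2$. Averaging the constraints with the weights $M^*_i$ gives

$$t\ge M^{*\top}(N+Z)=M^{*\top}N-F^{*\top}G.$$

Consequently

$$t+\tfrac12\|G\|^2\ \ge\ M^{*\top}N-\tfrac12\|F^*\|^2+\tfrac12\|G-F^*\|^2 .$$

At $(t^*,Z^*)$ we have $G=F^*$, and equality holds because $\lambda^\top M^*=0$. So this point is a minimizer. Every minimizer must have $G=F^*$, hence $Z=Z^*$, and then $t=t^*$ because the objective values agree. ∎

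**Proof of Theorem 4.2.** Let $e_r$ be the indicator vector of the root, and let $K=U^{-1}U^{-\top}$. This matrix is positive definite, and (3) gives

$$x^\top Kx=\sum_i(x_i-x_{\bar i})^2,\qquad Kx=Lx+x_re_r .$$

**Rates:** The vector $z$ is uniquely determined by $z=1$ on $\mathcal B$ and $Kz=0$ outside $\mathcal B$. Attach an extra leaf to $r$, and apply Lemma 3.3 to the enlarged tree with $S=\mathcal V\setminus\mathcal B$ and $b=e_r$. The output vanishes at the extra leaf. Its restriction $d$ to $\mathcal V$ therefore satisfies $d\ge0$, $d=0$ on $\mathcal B$, and $Kd=e_r$ outside $\mathcal B$. Since $K\mathbf 1=e_r$, we get $z=\mathbf 1-d$.

For $i\in\mathcal B$ we have $(Kz)_i=(e_r)_i+\sum_{j\sim i}d_j\ge0$. Thus $Kz$ is non-negative and supported on $\mathcal B$, where $z=1$. As $\mathcal B$ is not empty, $\mathbf 1^\top Kz=z^\top Kz=h>0$.

**Run-time and memory:** Each round ends at a finite $\tau$ because $h>0$, and every round but the last enlarges $\mathcal B$. So there are at most $q$ rounds, each using $O(q)$ steps and memory.

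**Correctness:** Put $\lambda=t\mathbf 1-N-Z$ and $M=-KZ$. Initially,

$$\lambda\ge0,\qquad \lambda=0\text{ on }\mathcal B,\qquad M\ge0,\qquad M=0\text{ outside }\mathcal B,\qquad \mathbf 1^\top M=-g .$$

A move of length $\tau$ adds $-\tau d$ to $\lambda$, adds $\tau Kz$ to $M$, and adds $\tau h$ to $-g$. It ends before any entry of $\lambda$ becomes negative, and only nodes with $\lambda_i=0$ join $\mathcal B$. All five conditions are therefore preserved.

At termination the output is $M$ together with $F=UM=-U^{-\top}Z$. We have $F_r=\mathbf 1^\top M=1$, and for $i\ne r$,

$$F_i=Z_{\bar i}-Z_i=\hat F_i+\lambda_i-\lambda_{\bar i}.$$

So $(M,F)=(M(\lambda),F(\lambda))$, which is the minimizer of (2) by Lemma 3.2. ∎
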